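# Optimal Switching Regret from Trend Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bandit problems whose $T$ rounds split into an unknown number $N$ of trends, in each of which the best action leads by a gap. We determine the leading term of the switching regret when trends are long on average. If $m$ out of $K$ actions are chosen per round, it is $\Theta(\sqrt{N(K-m)T})$, even when the losses vary adversarially inside a trend. This term contains no logarithm, no inverse gap and no factor that grows with $m$. For small gaps and many trends we also find the exact constant, $1/\sqrt2$, which is the same for every matroid. For an arbitrary finite class of loss functions with stationary trends, the regret is $\sqrt{DNT}$ up to the square root of a logarithm, where $D$ is given by an explicit linear program. For linear optimization in dimension $d$ we obtain $\tilde O(\sqrt{dNT})$ in place of the gap-free rate $\tilde O(d\sqrt{NT})$. Finally, we show that $d\sqrt{NT}$ is unavoidable if linear losses may drift inside a trend.

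## I. Introduction

Suppose a shop shows $m$ of its $K$ products on its front page. It has found the products that sell best this season. At some unknown time tastes will change, and a product that is not on display may overtake one that is. The shop can notice this only by occasionally giving up a good slot. How much must it spend on keeping watch?

Nakhe and Reiffenhäuser [1] formalized this question. In their model time consists of $N$ *trends*. Within a trend the losses may be stochastic or adversarial, but the best set of actions is ahead by a gap $\Delta$. They restart a bandit algorithm whenever a detector reports a new trend, and obtain regret $\tilde O(Nm\sqrt{KT}/\Delta)$ against the best set of each trend. Their premise was that such structure should permit better guarantees. They left linear optimization for future work.

Algorithms that ignore the gap already achieve $\tilde O(\sqrt{mNKT})$ for this problem when $N$ is known, and $\tilde O(d\sqrt{NT})$ for linear bandits. These rates pay, in every trend, the worst-case price of *learning* the best action. With a gap, learning is a lower-order expense, and the dominant expense is *testing* whether the current action is still best. We find the price of testing, which can be smaller by a polynomial factor.

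**Summary of Contribution:** The upper bounds below omit an additive term equal to $N$ times a polynomial in the problem parameters and $\ln T$. None of our algorithms knows $N$.

1. In the model of [1], the minimax regret is $\Theta(\sqrt{N(K-m)T})$. For small gaps and large $N$ it is $(1+o(1))\sqrt{N(K-m)T/2}$. This constant also holds in the classical piecewise-stationary model, including the case $m=1$ (Theorems 6 and 12).
2. For every finite class of loss functions with stationary trends, the minimax regret lies between $\sqrt{DNT}$ and $\sqrt{D\ln((2+D)/\Delta)\,NT}$, up to universal constants. The coefficient $D$ is defined in (4). The sizes of the class and of the action set contribute no further factor (Theorems 9 and 12).
3. For linear optimization over any finite action set, stationary trends allow regret $O(\sqrt{d\ln(d/\Delta)\,NT})$. Drifting trends can force $\Omega(d\sqrt{NT})$, even with a constant gap (Corollary 10 and Theorem 13).

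## II. Previous Work

For $m=1$, Exp3.S has regret $\tilde O(\sqrt{NKT})$ when $N$ is known [2]. Garivier and Moulines [3] showed that order $\sqrt T$ is necessary even with a gap. Knowledge of $N$ was later removed for piecewise-stationary losses [4], for changes of the best action [5, 6], and for all oblivious adversaries [7]. These upper bounds carry logarithmic factors.

For $m$ actions per round, Vural et al. [8] obtain $\tilde O(\sqrt{mNKT})$ with known $N$. Without a gap this is optimal up to logarithms for $m\le K/2$, as one sees by repeating the stationary lower bound of [9]. Chen et al. [10] treat an unknown number of distribution changes. The reduction of Wei and Luo [11] inherits the worst-case rate of its base algorithm, which gives $\tilde O(d\sqrt{NT})$ for linear bandits.

Closest to our work are algorithms that combine forced exploration with a change detector [1, 12–14]. For semi-bandits, Zhou et al. [13] obtain a term $\sqrt{NKT\ln T}$. Its coefficient depends on the largest regret per round and on the smallest change, and the change points must be well separated. Raising the exploration rate with the number of alarms is an idea we take from [12].

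Several other ingredients have known origins. Our trial of a challenger resembles the data-efficient CUSUM test [15], and its analysis adapts Kingman's bound for queues [16]. Random checks at several precisions appear in [4], and our weighting of the precisions is Levin's work investment strategy [17]. The program (4) is a variant of that of Graves and Lai [18] and is related to the decision-estimation coefficient [19]. The lower bounds sharpen the trade-off in [3] using the Shiryaev–Roberts statistic [20], and use soft covering [21].

## III. Problem Setting

Let $\mathcal B$ be the set of bases of a loopless matroid of rank $m$ on $[K]$, where $1\le m<K$. The main example is the *top-$m$* problem, in which $\mathcal B$ consists of all $m$-subsets.

The loss vectors $\ell_t\in[0,1]^K$ are independent across rounds. Their distributions are fixed in advance and have means $\mu_t$. Deterministic sequences are a special case. In round $t$ the learner chooses $B_t\in\mathcal B$ and sees $\ell_t(i)$ for $i\in B_t$. We write $\mu_t(B)=\sum_{i\in B}\mu_t(i)$.

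Fix $\Delta\in(0,1]$ and $C\ge0$. An interval is a *trend* with best set $S$ if, for each of its subintervals $J$ and each $B\in\mathcal B$,

$$\sum_{t\in J}\big(\mu_t(B)-\mu_t(S)\big)\ \ge\ |B\setminus S|\,(\Delta|J|-C).\tag{1}$$

This covers both regimes of [1].

1. **Dynamic stochastic regime.** In each round, every member of $S$ is ahead of every other action by $\Delta$ in expectation. Then (1) holds with $C=0$.
2. **Adversarial regime with gap.** The same holds on average over every window of $C_0$ rounds. Cutting $J$ into windows and a remainder gives (1) with $C=2C_0$.

A trend is *stationary* if the loss distribution is constant on it. The horizon is a union of at most $N$ disjoint trends. If $S_t$ is the best set of the trend containing $t$, the regret is

$$R_T=\mathbb E\sum_{t=1}^T\big(\mu_t(B_t)-\mu_t(S_t)\big).$$

To state the sharp constant, we let $\rho\in(0,1]$ be an upper bound on all differences $|\mu_t(i)-\mu_t(j)|$. The choice $\rho=1$ is always valid.

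*Assumption:* The learner knows $\Delta$, $C$, $\rho$ and $T$. Theorem 7 removes this assumption. Throughout, $c,c_0,c_1,\dots$ denote positive universal constants.

## IV. The Algorithm

Time is cut into blocks of $L$ rounds. The algorithm keeps a *state*, which specifies an *incumbent* action, and calls two routines that each occupy one block. **Learn** produces a new state. **Probe** challenges the incumbent and may raise an alarm.

**Algorithm 1** (parameters $L,\alpha,\beta$). Set $n=1$. For blocks $b=1,2,\dots$:

1. If $b=1$, or if the previous block raised an alarm, run Learn.
2. Otherwise run Probe with probability $p_b=\min\{1,\sqrt{\beta Ln/(\alpha b)}\}$, where $p_b=1$ if $\alpha=0$. With the remaining probability, play the incumbent throughout the block.
3. After an alarm, increase $n$ by one.

For the problem of Section III, the state is a basis $S$. With $c$ sufficiently large, we set

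$$\epsilon=\frac{\sqrt\rho}{4},\qquad L=\Big\lceil \frac{c\,(K+C^2)\ln(KT)}{\epsilon^4\Delta^3}\Big\rceil,\qquad L'=\Big\lceil\frac{\epsilon\Delta L}{16}\Big\rceil,\qquad \eta=\sqrt{\frac{8\ln K}{L}},$$

$$\lambda=\rho+\frac{\epsilon(1+3\epsilon)}8,\qquad \alpha=\frac1\epsilon+\frac12,\qquad \beta=\frac{(K-m)\lambda}{1-2\epsilon}.$$

In each round, Learn draws a uniform $e_t\in[K]$ and plays a basis containing it. It returns a basis of minimum weight for the estimates $\hat\mu(i)=\frac KL\sum_t\mathbf 1\{e_t=i\}\ell_t(i)$.

We use two standard facts.

**Lemma 1** ([22, Theorem 2.2]). *Over $L$ rounds with at most $K$ experts and gains in $[0,1]$, exponential weights with rate $\eta$ has regret at most $\sqrt{(L/2)\ln K}$.*

**Lemma 2** ([23]). *For any bases $S,B$ there is a bijection $\sigma:B\setminus S\to S\setminus B$ such that $S-\sigma(j)+j$ is a basis for every $j\in B\setminus S$.*

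### Trend Detection

Probe gives one challenger a small account. The account is credited with an unbiased estimate of the loss that the challenger saves, and the trial ends when the account becomes negative. Meanwhile, exponential weights looks for the weakest member of $S$ to displace.

**Algorithm 2** (Probe, with rounds numbered $1,\dots,L$).

1. Independently draw a uniform challenger $j\notin S$, a uniform start $s\in[L]$, and an exponential variable $H$ with mean $1/\epsilon$. If $s>L-L'$, play $S$ throughout and raise no alarm.
2. Let $E_j=\{i\in S:S-i+j\in\mathcal B\}$. In each round $t$, draw $i_t\in E_j$ from the distribution $q_t(i)\propto\exp(\eta\sum_r\ell_r(i))$, where $r$ ranges over the earlier *ranking rounds* of the block.
3. With probability $\epsilon$, declare $t$ a ranking round, play $S$ and put $X_t=0$. Otherwise draw $\xi_t\sim\mathrm{Bernoulli}(\epsilon)$ and define
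$$X_t=\xi_t\big(\tfrac12-\ell_t(j)\big)-(1-\xi_t)\tfrac{\epsilon}{1-\epsilon}\big(\tfrac12-\ell_t(i_t)\big).$$
4. The account after round $t\ge s$ is $H+\sum_{r=s}^tX_r$. The trial is *alive* in round $t\ge s$ if the account has not been negative before that round. In a non-ranking round, play $S-i_t+j$ if the trial is alive and $\xi_t=1$, and play $S$ otherwise.
5. Raise an alarm if the account stays nonnegative through round $L$.

The variables $X_t$ are defined for all rounds and do not depend on $s$ or $H$. They are observed whenever the trial is alive. Given $j$, $i_t$ and that $t$ is not a ranking round,

$$|X_t|\le\tfrac12,\qquad \mathbb EX_t=\epsilon\big(\mu_t(i_t)-\mu_t(j)\big),\qquad \mathbb EX_t^2\le\frac{\epsilon}{4(1-\epsilon)}.\tag{2}$$

## V. Regret Analysis

We first analyze Algorithm 1 for arbitrary routines. Let $M$ bound the regret of one round. Call a block *clean* if it lies inside one trend. For a clean block and a given state, let $G$ be the regret of playing the incumbent throughout the block, and let $\pi$ be the probability that Probe raises an alarm in it. We require three properties.

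- **(A)** For every state and clean block, the expected regret of Probe is at most $G+\alpha+c_0ML\pi$.
- **(B)** For every state and clean block, $G\le\beta L\pi$.
- **(C)** Each trend has a set of *correct* states. Inside the trend, Learn returns an incorrect state with probability at most $1/T$, and Probe raises an alarm from a correct state with probability at most $1/T$.

**Lemma 3.** *Under (A)–(C), Algorithm 1 satisfies*

$$R_T\le 2(\sqrt N+1)\sqrt{\alpha\beta T}+O\big(NL(M+\beta)\big).$$

*The same bound holds if play stops at a fixed round before $T$.*

*Proof.* Let $n_b$ be the counter at the start of block $b$, and let $\bar n$ be its final value. The stretches from the start of a learning block to the next alarm are disjoint, and at most $N-1$ of them meet two trends. Each of the others contains one of the failures in (C). Hence $\mathbb E\bar n\le N+1$.

Learning blocks, blocks that are not clean, and a final incomplete block together cost $O(NML)$ in expectation.

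Consider any other block $b$, and condition on the past. Its expected regret is at most $G+p_b\alpha+c_0MLp_b\pi$, and it raises an alarm with probability $p_b\pi$. By (B), $G\le(\beta L/p_b)\,p_b\pi$. Moreover,

$$p_b\alpha\le\sqrt{\alpha\beta Ln_b/b},\qquad \beta L/p_b\le\beta L+\sqrt{\alpha\beta Lb/n_b}.$$

These blocks therefore cost at most $O(NL(M+\beta))$ plus

$$\sqrt{\alpha\beta L}\ \mathbb E\sum_{b\le T/L}\Big(\sqrt{n_b/b}+\mathbf 1\{\text{alarm in }b\}\sqrt{b/n_b}\Big).\tag{3}$$

Put $\psi(n)=1+\sum_{1\le k<n}1/(2\sqrt k)$, so that $\sqrt n\le\psi(n)\le\sqrt n+\frac12$. The potential $2\sqrt b\,\psi(n)$ grows by at least $\sqrt{n_b/b}$ when the block index moves from $b-1$ to $b$. It grows by exactly $\sqrt{b/n_b}$ at an alarm. So the sum in (3) is at most $(2\sqrt{\bar n}+1)\sqrt{T/L}$. Jensen's inequality and $2\sqrt{N+1}+1\le2(\sqrt N+1)$ finish the proof. ∎

The next lemma says that a walk with a large total rise has many starting points from which a trial survives. It does not matter how the rise is spread over time.

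**Lemma 4.** *Let $X_1,\dots,X_L$ be independent and bounded, with $\mathbb Ee^{\epsilon X_t}\le1+\kappa$ for some $\kappa>0$. Let $H$ be an independent exponential variable with mean $1/\epsilon$. Let $\pi_s$ be the probability that $H+\sum_{r=s}^tX_r\ge0$ for all $t\in[s,L]$, and put $\pi_{L+1}=1$. Then*

$$\kappa\sum_{s=2}^{L+1}\pi_s\ \ge\ \epsilon\sum_{t=1}^L\mathbb EX_t-1.$$

*Proof.* Define $Z_{L+1}=0$ and $Z_s=(Z_{s+1}-X_s)^+$. Then $Z_s$ is the smallest nonnegative initial account that survives from $s$, so $\pi_s=\mathbb Ee^{-\epsilon Z_s}$. Put

$$I_s=(X_s-Z_{s+1})^+=Z_s-Z_{s+1}+X_s.$$

Considering the cases $I_s=0$ and $I_s>0$ separately gives

$$e^{\epsilon(X_s-Z_{s+1})}\ge e^{-\epsilon Z_s}+\epsilon I_s.$$

Since $X_s$ and $Z_{s+1}$ are independent, $(1+\kappa)\pi_{s+1}\ge\pi_s+\epsilon\,\mathbb EI_s$. Sum over $s$, and use $\sum_sI_s\ge\sum_sX_s$ and $\pi_{L+1}-\pi_1\le1$. ∎

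**Lemma 5.** *The routines of Section IV satisfy (A)–(C) with $M=m$.*

*Proof.* *Property (A).* Whether the trial is alive in round $t$ is decided before that round. By (2), the expected loss of Probe in excess of playing $S$ equals $-\mathbb E\sum_{t\text{ alive}}X_t$. The account is at least $-\frac12$ when the trial ends, so this excess is at most $\mathbb EH+\frac12=\alpha$.

*Property (B).* Let $S'$ be the best set of the trend, and let $k=|S'\setminus S|$. There is nothing to prove if $k=0$. Otherwise take $\sigma$ from Lemma 2 and put

$$A_j=\sum_{t=1}^L\big(\mu_t(\sigma(j))-\mu_t(j)\big),\qquad j\in S'\setminus S.$$

By (1) and $L\ge2C/\Delta$, we have $\sum_jA_j=G\ge k\Delta L/2$.

Fix a challenger $j\in S'\setminus S$. Apply Lemma 1 to the gains $\ell_t(i)\mathbf 1\{t\text{ is a ranking round}\}$, take expectations, and divide by $\epsilon$. Since $\sigma(j)\in E_j$, this and (2) give

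$$\sum_t\mathbb EX_t\ \ge\ \epsilon(1-\epsilon)\big(A_j-\sqrt{L\ln K}/\epsilon\big).$$

Now condition on the set of ranking rounds, on their losses, and on all $i_t$. The $X_t$ are then independent. By (2) and the inequality $e^y\le1+y+\frac12y^2e^{|y|}$,

$$\mathbb Ee^{\epsilon X_t}\le1+\epsilon^2\rho+\frac{\epsilon^3e^{\epsilon/2}}{8(1-\epsilon)}\le1+\epsilon^2\lambda.$$

Apply Lemma 4 with $\kappa=\epsilon^2\lambda$, discard the $L'+1$ terms with $s>L-L'$, and average over the conditioning. Since $\lambda\le2$,

$$\lambda L\,\mathbb P(\text{alarm}\mid j)\ \ge\ (1-\epsilon)A_j-\Big(\frac{\sqrt{L\ln K}}\epsilon+\frac1{\epsilon^2}+2(L'+1)\Big).$$

The choice of $L$ makes the last bracket at most $\epsilon\Delta L/2$. Summing over $j\in S'\setminus S$ yields $\lambda L(K-m)\pi\ge(1-2\epsilon)G$, which is (B).

*Property (C).* The only correct state is the best set $S$ of the trend. By Bernstein's inequality, all estimates $\hat\mu(i)$ are within less than $\Delta/4$ of the block averages of $\mu_t(i)$, except with probability $2Ke^{-c_1L\Delta^2/K}\le1/T$. In that case (1) shows that Learn returns $S$.

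Next run Probe from $S$. Fix $j$ and $s\le L-L'$, and put $h=L-s+1>L'$. For $i\in E_j$ define

$$d_t(i)=\mu_t(i)-\mu_t(j),\qquad y_{s-1}(i)=0,\qquad y_t(i)=\big(y_{t-1}(i)+d_t(i)+\Delta\big)^+.$$

Condition (1) for the basis $S-i+j$ gives $0\le y_t(i)\le C$. Also $\|q_{t+1}-q_t\|_1\le2\eta$. Summation by parts shows that, on every sample path,

$$\sum_{t=s}^L\langle q_t,d_t\rangle\le-\Delta h+\sum_{t=s}^L\langle q_t,y_t-y_{t-1}\rangle\le-\Delta h+C+2\eta Ch\le-\frac{\Delta h}4.$$

The last step uses $L'\ge4C/\Delta$ and $\eta C\le\Delta/4$.

Given the past, $X_t$ has mean $\epsilon(1-\epsilon)\langle q_t,d_t\rangle$, so these conditional means sum to at most $-\epsilon\Delta h/6$. An alarm thus requires either $H$ or the martingale part of $\sum_{t\ge s}X_t$ to be at least $\epsilon\Delta h/12$. By the exponential tail of $H$ and the Azuma–Hoeffding inequality, this has probability at most $2e^{-\epsilon^2\Delta^2L'/72}\le1/T$. ∎

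The proof of (B) shows why no factor depending on $m$ appears. A change of many actions causes regret at a higher rate, but it also supplies proportionally more successful trials. One alarm then repairs the whole set.

**Theorem 6.** *Algorithm 1, with the routines of Section IV, has regret*

$$R_T\le(\sqrt N+1)\sqrt{\frac{\chi\,(K-m)T}{2}}+O\Big(\frac{NK(K+C^2)\ln(KT)}{\rho^2\Delta^3}\Big),$$

*where $\chi=1+O(\sqrt\rho)$. For $\rho=1$, the first term is at most $7(\sqrt N+1)\sqrt{(K-m)T}$.*

*Proof.* Combine Lemmas 3 and 5. We have $M+\beta=O(K)$ and $\alpha\beta=\chi(K-m)/8$, where

$$\chi=\frac{(1+\epsilon/2)(1+3\epsilon+8\rho/\epsilon)}{1-2\epsilon}.$$

Substituting $\epsilon=\sqrt\rho/4$ gives $\chi=1+O(\sqrt\rho)$, and $\chi<76$ when $\rho=1$. ∎

### Extension to Anytime Version

Divide time into periods of lengths $2,4,8,\dots$. In period $i$, start the algorithm afresh with horizon $2^i$, with $\rho=1$, and with the guesses $\Delta_i=1/i$ and $C_i=i$.

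**Theorem 7.** *This algorithm knows none of $N,T,\Delta,C$, and satisfies for every $T$*

$$R_T=O\Big(\sqrt{N(K-m)T}+NK^2\ln^7(KT)+m\,2^{C+1/\Delta}\Big).$$

*Proof.* The periods with $i<\max\{C,1/\Delta\}$ account for the last term. In later periods, (1) holds with the guessed parameters, so Theorem 6 applies. By the last sentence of Lemma 3, this includes an unfinished final period. The leading terms form a geometric series. There are $O(\ln(2T))$ additive terms, each of size $O(NK^2\ln^6(KT))$. ∎

## VI. Extension to Structured Losses

Let $\mathcal A$ be a finite action set and $\mathcal F$ a class of functions $\mathcal A\to[0,1]$. Each $f\in\mathcal F$ has a unique minimizer $a_f$, and $g_f(a)=f(a)-f(a_f)\ge\Delta$ for $a\ne a_f$. In round $t$ the learner plays $a_t$, incurs regret $g_{f_t}(a_t)$, and observes $f_t(a_t)$ plus independent standard Gaussian noise. The upper bounds use only that the noise is 1-sub-Gaussian.

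In this section trends are stationary: the sequence $f_t\in\mathcal F$ is fixed in advance and constant on each of at most $N$ intervals. We take $T\ge3$.

For $0\le\tau\le\Delta$, consider the alternatives that are hard to notice while playing $a_f$:

$$\mathrm{Alt}_\tau(f)=\{f'\in\mathcal F:\ a_{f'}\ne a_f,\ |f'(a_f)-f(a_f)|\le\tau\}.$$

Minimizing over nonnegative weights $\nu$ on $\mathcal A\setminus\{a_f\}$, define

$$D_\tau(f)=\min\Big\{\sum_a\nu(a)g_f(a)\ :\ \frac12\sum_a\nu(a)\big(f'(a)-f(a)\big)^2\ge g_{f'}(a_f)\ \text{ for all }f'\in\mathrm{Alt}_\tau(f)\Big\}.\tag{4}$$

The weights $\nu\equiv2/\Delta^2$ are feasible, because $f(a_{f'})-f'(a_{f'})\ge\Delta$. The minimum is attained by compactness. Put $D_\tau=\sup_fD_\tau(f)$ and $D=D_0$. If $\mathcal F$ is finite, then $D_\tau=D$ for all small $\tau>0$.

The Graves–Lai program has the constant $1$ on the right of the constraint. In (4), information about an alternative must instead arrive in proportion to the regret that the alternative would cause.

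Fix $\tau\in(0,\Delta]$ and put $w=\min\{\tau,\Delta/\sqrt{1+D_\tau}\}$. Let $Q$ be a number of rounds that suffices, in a stationary environment, to find a member of $\mathcal F$ within $w/8$ of the truth in the supremum norm, with probability $1-1/T$. Sampling every action shows that one can take $Q=O(|\mathcal A|w^{-2}\ln(|\mathcal A|T))$. Set

$$L=Q+\lceil c\,w^{-2}\ln^3(T/w)\rceil.$$

Learn runs this estimation procedure and returns some $f\in\mathcal F$, chosen arbitrarily if none fits the data. The state is $f$, and the incumbent is $a_f$.

Probe examines a single action, so its analysis needs no union bound over alternatives. It uses the following test.

**Test$(a,u)$**, for $w/2\le u\le1$. For $k=0,\dots,\lceil\log_2\ln T\rceil$, play $a$ another $\lceil512\cdot8^k/u^2\rceil$ times. Stage $k$ *passes* if the mean of these samples differs from $f(a)$ by more than $\theta_k=u(\frac14+2^{-k-1})$. Stop at the first stage that does not pass. Raise an alarm if all stages pass.

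The test fits into one block.

**Lemma 8.** *Let the true function be $f'$, and put $v=|f'(a)-f(a)|$. Test$(a,u)$ raises an alarm with probability at least $0.9$ if $v\ge u$, and at most $1/T$ if $v\le u/4$. For every $v$, its expected duration is at most $c_2u^{-2}+2L\,\mathbb P(\text{alarm})$.*

*Proof.* Put $\delta_k=u2^{-k-3}$. The sample mean of stage $k$ errs by $\delta_k$ or more with probability at most $e_k=2\exp(-4\cdot2^k)$. We have $\sum_ke_k<0.1$, and the last $e_k$ is at most $1/T$. The first two claims follow from $u/4\le\theta_k-\delta_k$ and $\theta_k+\delta_k\le u$.

For the duration, let $k^*$ be the first stage with $v\ge\theta_k-\delta_k$, or the last stage if there is none. Each stage $k<k^*$ passes with probability at most $e_k$. So the stages up to $k^*$ take $O(u^{-2})(1+\sum_ke_k8^{k+1})=O(u^{-2})$ rounds in expectation.

For $k>k^*$ we have $v\ge\theta_k+\delta_k$. Once stage $k^*$ passes, an alarm therefore follows with probability at least $0.9$. Hence the later stages take at most $L\,\mathbb P(\text{alarm})/0.9$ rounds in expectation. ∎

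Let $\nu$ solve (4) for the state $f$, so that $\sum_a\nu(a)\le D_\tau/\Delta$. Let $\mathcal U=\{1,\frac12,\dots,u_0\}$, where $u_0$ is the largest power of two not exceeding $\Delta/\sqrt{1+D_\tau}$. Put $Z=1+3D_\tau/\Delta$.

**Algorithm 3** (Probe). Choose each pair $(a,u)$ with $a\ne a_f$ and $u\in\mathcal U$ with probability $\nu(a)u^2/Z$. With the remaining probability, which exceeds $\frac12$, choose $(a_f,\tau)$. Run the test for the chosen pair, and then play $a_f$ until the block ends.

**Theorem 9.** *For every class $\mathcal F$ and every $\tau\in(0,\Delta]$, Algorithm 1 with these routines and suitable $\alpha,\beta$ satisfies*

$$R_T=O\Big(\sqrt{D_\tau\ln\big(\tfrac{2+D_\tau}{\Delta}\big)\,NT}+N\big(1+\tfrac{D_\tau}\Delta\big)L\Big).$$

*Proof.* We verify (A)–(C) with $M=1$, $\alpha=3c_2|\mathcal U|D_\tau/Z$ and $\beta=5Z$. Since $|\mathcal U|=O(\ln((2+D_\tau)/\Delta))$, Lemma 3 then gives the result.

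Call a state correct if it is within $w/8$ of the truth. Every precision used is at least $w/2$, so (C) follows from Lemma 8.

Now let $f'$ be the true function in a clean block, and put $v(a)=|f'(a)-f(a)|$. If $v(a_f)>\tau$, then $\pi\ge0.45$, and (A) and (B) are immediate. Assume from now on that $v(a_f)\le\tau$.

*Property (A).* One play of $a\ne a_f$ costs at most $1$ more than the incumbent. If $v(a)\le\Delta$, it costs at most $g_f(a)+v(a)+\tau\le3g_f(a)$ more. By Lemma 8, the expected excess loss of Probe is at most

$$2L\pi+\frac{c_2|\mathcal U|}Z\sum_a\nu(a)\big(3g_f(a)+\mathbf 1\{v(a)>\Delta\}\big).$$

The terms containing $g_f$ contribute at most $\alpha$. The tests whose precision lies in $(\Delta/2,\Delta]$ show that

$$\pi\ge\frac{0.9\,\Delta^2}{4Z}\sum_{a:\,v(a)>\Delta}\nu(a).$$

So the indicator terms contribute $O(|\mathcal U|\Delta^{-2}\pi)=O(L\pi)$.

*Property (B).* If $a_{f'}=a_f$, then $G=0$. Otherwise $f'\in\mathrm{Alt}_\tau(f)$ and $G=Lg$, where $g=g_{f'}(a_f)\ge\Delta$. Whenever $v(a)\ge u_0$, some $u\in\mathcal U$ lies in $[v(a)/2,v(a)]$. Lemma 8 and the constraint in (4) give

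$$\pi\ge\frac{0.9}{4Z}\sum_a\nu(a)\big(v(a)^2-u_0^2\big)\ge\frac{0.9}{4Z}(2g-\Delta)\ge\frac g{5Z}.\qquad∎$$

**Corollary 10.** *Let $\mathcal A\subset\mathbb R^d$ be finite, and let $\mathcal F$ consist of linear functions. Whatever the size of $\mathcal A$,*

$$R_T=O\big(\sqrt{d\ln(2d/\Delta)\,NT}\big)+N\,\mathrm{poly}(d,1/\Delta,\ln T).$$

*Proof.* Take $\tau=\Delta/\sqrt d$. We show that $D_\tau\le2d$.

Fix $f$, and put $z_a=(a-a_f)/\sqrt{g_f(a)}$ for $a\ne a_f$. The Kiefer–Wolfowitz theorem [24] gives a distribution $\omega$ such that

$$\langle z_b,x\rangle^2\le d\sum_a\omega(a)\langle z_a,x\rangle^2\qquad\text{for all }b\ne a_f\text{ and }x\in\mathbb R^d.$$

The weights $\nu(a)=2d\,\omega(a)/g_f(a)$ have cost $2d$ and total mass at most $2d/\Delta$.

Let $f'\in\mathrm{Alt}_\tau(f)$. Write $f'-f=\langle\cdot,x\rangle$, $b=a_{f'}$ and $g=g_{f'}(a_f)$. Then $\langle z_b,x\rangle^2=(g_f(b)+g)^2/g_f(b)\ge4g$, and hence $\sum_a\nu(a)\langle a-a_f,x\rangle^2\ge8g$. Since $\langle a,x\rangle^2\ge\frac12\langle a-a_f,x\rangle^2-\tau^2$,

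$$\frac12\sum_a\nu(a)\langle a,x\rangle^2\ge2g-\Delta\ge g.$$

Thus $\nu$ is feasible.

To bound $Q$, choose from $\mathcal A$ a basis of its span with maximum volume. By Cramer's rule, every action has coefficients in $[-1,1]$ in this basis. It suffices to estimate the loss of each basis action to within $w/(16d)$ and return a consistent member of $\mathcal F$. This takes $Q=O(d^3w^{-2}\ln(dT))$ rounds. ∎

## VII. Lower Bounds

The bounds in this section hold even for algorithms that know all parameters.

A *configuration* $P$ is a stationary environment. It has observation laws $P_a$, a best action $a_P$, and regrets $g_P(a)\ge\Delta$ for $a\ne a_P$. For each action, the observation laws of different configurations are assumed mutually absolutely continuous.

We equip a configuration $P$ with a set of *successors*, each having a best action other than $a_P$. For $h>0$, call $P$ *$h$-hard* if for all nonnegative numbers $n(a)$ some successor $P'$ satisfies

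$$\sum_an(a)\,\mathrm{KL}(P_a\|P'_a)\le\frac{g_{P'}(a_P)}h\sum_an(a)g_P(a).\tag{5}$$

**Lemma 11.** *Let $z\ge1$ be an integer. Suppose that every configuration reachable from $P_0$ in fewer than $z$ successor steps is $h$-hard. Let $N\ge2$ and $k=\lfloor Nz/(z+1)\rfloor$. Then every algorithm has, on some environment with at most $N$ stationary trends,*

$$R_T\ge(2-o(1))\big(\sqrt k-\tfrac12\big)\sqrt{hT}\qquad\text{as }T/N\to\infty.$$

*The environment uses only configurations within $z$ steps of $P_0$.*

*Proof.* *Step 1: the environment.* Fix $p\le\frac12$ with $1/p$ an integer. Use $k/p$ blocks of length $L=\lfloor pT/k\rfloor$, and start from $P_0$. A block is *active* if fewer than $k$ moves to a successor precede it.

Consider an active block, condition on the environment in the earlier blocks, and let $P$ be the current configuration. Let $\mathbb E_0$ denote expectation when $P$ stays in force throughout the block. Let $n(a)$ be the expected number of plays of $a$ in the block under $\mathbb E_0$, and choose $P'$ satisfying (5). With probability $p$, move to $P'$ at a uniformly random round $s$ of the block.

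After every $z$-th move, except the $k$-th, return to $P_0$ at the start of the next block. This construction does not use the learner's realized actions. It creates at most $1+k+\lfloor(k-1)/z\rfloor\le N$ trends.

*Step 2: one active block.* Put $r=\sum_an(a)g_P(a)$, $g=g_{P'}(a_P)$ and $n_*=n(a_P)\ge L-r/\Delta$. Let $\Lambda_t$ be the likelihood ratio of $P'$ to $P$ for the observation in round $t$ of the block. Define $W_1=1$ and $W_{t+1}=W_t\Lambda_t+1$, so that

$$W_t=\sum_{s\le t}\prod_{i=s}^{t-1}\Lambda_i,\qquad \mathbb E_0W_L=L.$$

The recursion gives $1/W_{t+1}\le\ln W_{t+1}-\ln W_t-\ln\Lambda_t$. Summing, and using Jensen's inequality and (5), we get

$$\mathbb E_0\sum_{t=1}^L\frac1{W_t}\le\ln(eL)+\frac{gr}h.$$

By a change of measure and the Cauchy–Schwarz inequality, the regret of the block given that a move occurs is at least

$$\frac gL\,\mathbb E_0\sum_tW_t\mathbf 1\{a_t=a_P\}\ \ge\ \frac{g\,n_*^2}{L\,(\ln(eL)+gr/h)}\ \ge\ \frac{h\,n_*^2/L}{r+h\ln(eL)/\Delta}.$$

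So the expected regret of the block is at least

$$(1-p)r+p\,\frac{h\,n_*^2/L}{r+h\ln(eL)/\Delta}\ \ge\ (2-o(1))\sqrt{p(1-p)hL}.$$

Indeed, if $r\ge L^{3/4}$ the first term suffices. Otherwise $n_*=(1-o(1))L$, and the arithmetic–geometric mean inequality applies.

*Step 3: all blocks.* The expected number of active blocks is

$$p^{-1}\,\mathbb E\min\{k,\mathrm{Bin}(k/p,p)\}\ge p^{-1}\big(k-\sqrt k/2\big).$$

All other rounds have nonnegative regret. The total is therefore at least $(2-o(1))(\sqrt k-\frac12)\sqrt{(1-p)hT}$. Some realization of the environment attains this average, and $p$ can be taken arbitrarily small. ∎

**Theorem 12.** *Let $N\ge2$. As $T/N\to\infty$, every algorithm has the following worst-case regret, already for stationary trends.*

*(a) For the top-$m$ problem with $\Delta\le\frac14$ and $\rho\ge2\Delta$, $R_T=\Omega(\sqrt{N(K-m)T})$.*

*(b) For every matroid as in Section III, every $\rho\le\frac12$, and all sufficiently small $\Delta$,*

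$$R_T\ge(1-o(1))\big(\sqrt{(1-\rho)N}-2\big)\sqrt{(K-m)T/2}.$$

*(c) For every class $\mathcal F$ as in Section VI, $R_T=\Omega(\sqrt{DNT})$.*

*The constants in (a) and (c) are universal.*

*Proof.* For (a) and (b), use independent Bernoulli losses with means $\mu$ and unique best basis $S$. For $j\notin S$, let $i(j)$ be a member of $E_j$ with largest mean, and put $\gamma_j=\mu(j)-\mu(i(j))>0$. By Lemma 2, a basis $B$ has regret at least $\sum_{j\in B\setminus S}\gamma_j$.

The $j$-th successor replaces $\mu(j)$ by its reflection $2\mu(i(j))-\mu(j)$, which is smaller by $2\gamma_j$. In this successor $S-i(j)+j$ is best, and $S$ has regret $\gamma_j$.

Suppose all means involved are within $x$ of $\frac12$. One observation of $j$ then has divergence at most $8\gamma_j^2/(1-4x^2)$. Given numbers $n(B)$, put $n_j=\sum_{B\ni j}n(B)$ and choose $j\notin S$ minimizing $\gamma_jn_j$. This minimum is at most $\sum_Bn(B)g_P(B)/(K-m)$. So (5) holds with

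$$h=(K-m)(1-4x^2)/8.$$

(a) Give one member of $S$ mean $\frac12$, the other members mean $\frac12-\Delta$, and all remaining actions mean $\frac12+\Delta$. This configuration and its successors satisfy (1). Apply Lemma 11 with $z=1$ and $x=\Delta$.

(b) Let $z=\lceil1/\rho\rceil$. Choose initial means that are linearly independent over $\mathbb Q$ and within $3^{-z}\rho/2$ of $\frac12$. A reflection preserves linear independence and at most triples the largest distance from $\frac12$. Hence the finitely many configurations within $z$ steps have distinct means, and $x=\rho/2$ is valid for all of them.

By Lemma 2, they all satisfy (1) once $\Delta$ is at most the smallest difference between two means of one configuration. Apply Lemma 11 and use $k\ge N/(1+\rho)-1$.

(c) Assume $D>0$. Choose $f$ with $D_0(f)>D/2$, and take $\mathrm{Alt}_0(f)$, which is nonempty, as its set of successors. Given $n$, put $r=\sum_an(a)g_f(a)$. If $r=0$, every successor satisfies (5). If $r>0$, the weights $nD/(2r)$ have cost $D/2$, so they violate a constraint of (4). This is (5) with $h=D/2$. Apply Lemma 11 with $z=1$. ∎

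Theorems 6 and 12(b) identify the constant. Let $T\to\infty$, then $N\to\infty$, then $\Delta\to0$, and then $\rho\to0$. The minimax regret divided by $\sqrt{N(K-m)T}$ tends to $1/\sqrt2$, whether the inner limits are taken as upper or as lower limits.

Theorems 9 and 12(c) settle the growth rate for every finite class and every $N\ge2$. If $D=0$, the regret is $O(N\ln^3T)$, with a constant depending on the class. If $D>0$, it is of order $\sqrt{DNT}$, up to a factor $\sqrt{\ln((2+D)/\Delta)}$.

For linear losses on the standard basis of $\mathbb R^d$, the means used in (a) give $D\ge(d-1)/2$. So the leading term of Corollary 10 is optimal up to its logarithm.

### Linear Losses with Drifting Trends

Theorem 6 allows the losses to drift inside a trend, whereas Corollary 10 does not. This difference is necessary. In the model of Section VI, call an interval a *drifting trend* if all its functions $f_t$ have the same minimizer.

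**Theorem 13.** *For all large $d$, there are $\mathcal A\subset\mathbb R^d$ and a finite linear class with $\Delta=0.2$ with the following property. For $N\ge3$ and $T\ge Nd^2$, every algorithm has regret $\Omega(d\sqrt{NT})$ on some environment with at most $N$ drifting trends.*

*Proof.* *Step 1: two codes.* Let $n=d-1$ and $\Gamma=\mathcal N(0,I_n/n)$. Draw sets $\mathcal C_0$ and $\mathcal C_1$, each consisting of $V=\lceil e^{c_3n}\rceil$ independent samples from $\Gamma$. For small $c_3$, the following hold together with positive probability.

- All points have squared norm in $[0.9,1.1]$, and distinct points have inner product in $[-0.1,0.1]$.
- For every quadratic polynomial $\phi$ and both codes, the fraction of code points with $\phi>0$ is within $c_4n/\sqrt V$ of $\Gamma(\phi>0)$.

The first statement is a union bound. The second is the uniform law of large numbers [25, Section 8.3]: the expected uniform deviation over a class of sets with VC dimension $v$ is $O(\sqrt{v/V})$, and here $v=O(n^2)$. Fix such codes.

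The actions are $a_0=(0,2)$ and $(x,3)$ for $x\in\mathcal C_1$. For $\theta\in\mathcal C_0\cup\mathcal C_1$, the loss vector is $(-\theta/2,1/4)$. Thus $a_0$ has mean loss $\frac12$, and $(x,3)$ has mean loss $\frac34-\frac12\langle x,\theta\rangle$. The best action is $a_0$ if $\theta\in\mathcal C_0$, and $(\theta,3)$ if $\theta\in\mathcal C_1$. In both cases the gap is at least $0.2$.

*Step 2: the codes are hard to distinguish.* Let $q=\lfloor c_5n^2\rfloor$, with $c_5$ small. Consider any adaptive procedure that makes at most $q$ observations at actions other than $a_0$. Observations at $a_0$ count as internal randomness.

Let $\mathbb P_\Gamma$ and $\mathbb P_{\mathcal C}$ be the laws of its transcript $Y$ when $\theta$ is drawn from $\Gamma$ and uniformly from a code $\mathcal C$, respectively. Put $\Lambda(\theta,Y)=d\mathbb P_\theta/d\mathbb P_\Gamma$. For fixed $Y$, the function $\ln\Lambda$ is quadratic in $\theta$.

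Under the prior $\Gamma$, the posterior is Gaussian with precision matrix $nI+\frac14\sum_tx_tx_t^\top$. The mutual information is therefore

$$\mathbb E\ln\Lambda=\tfrac12\,\mathbb E\ln\det\Big(I+\frac1{4n}\sum_tx_tx_t^\top\Big)\le\frac qn.$$

The negative part of $\ln\Lambda$ has mean at most $1$. Put $B=V^{1/4}$. Under the joint law of $\theta$ and $Y$, Markov's inequality gives $\mathbb P(\Lambda>B)\le(q/n+1)/\ln B$.

Integrating the second property of the codes over the level sets of $\Lambda$ gives, for each $Y$,

$$\frac{d\mathbb P_{\mathcal C}}{d\mathbb P_\Gamma}(Y)\ge\int\min\{\Lambda(\theta,Y),B\}\,d\Gamma(\theta)-\frac{c_4nB}{\sqrt V}.$$

Since $\int\Lambda\,d\Gamma=1$, it follows that

$$\mathrm{TV}(\mathbb P_{\mathcal C},\mathbb P_\Gamma)\le\mathbb P(\Lambda>B)+c_4nV^{-1/4}\le0.1$$

for small $c_5$ and large $n$. Hence $\mathrm{TV}(\mathbb P_{\mathcal C_0},\mathbb P_{\mathcal C_1})\le0.2$.

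*Step 3: regret.* Put $k=\lfloor(N-1)/2\rfloor$ and $y=\lfloor\sqrt{T/(kq)}\rfloor\ge2$. Use $ky$ blocks of length $qy$, and draw a fresh $\theta$ for each block. Draw it uniformly from $\mathcal C_1$ with probability $1/y$, and uniformly from $\mathcal C_0$ otherwise. After $k$ draws from $\mathcal C_1$, and in any leftover rounds, use only $\mathcal C_0$. This creates at most $2k+1\le N$ drifting trends. As in Lemma 11, at least $ky/2$ blocks in expectation begin before the budget of $k$ draws is used up.

Fix such a block and condition on the past. Let $E$ be the event that the learner plays actions other than $a_0$ more than $q$ times in the block. It is determined by the first $q$ such observations and the internal randomness.

If $E$ has probability at least $\frac14$ under $\mathcal C_0$, the block costs at least $\frac12\cdot\frac14\cdot0.2q=q/40$. Otherwise Step 2 shows that $E$ fails with probability at least $\frac12$ under $\mathcal C_1$. The block then costs at least $\frac1y\cdot\frac12\cdot0.2(qy-q)\ge q/20$. In total, $R_T\ge kyq/80=\Omega(d\sqrt{NT})$. ∎

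## VIII. Conclusion

With a gap, the leading term of the switching regret is the cost of testing the current action. For matroids this gives $\sqrt{N(K-m)T}$, even when the losses drift within trends. For general classes with stationary trends, the cost is described by the program (4). For linear optimization, a gap saves a factor of about $\sqrt d$ when trends are stationary, and drift within trends can remove this saving.

Three questions remain open. The additive terms, which dominate when trends are short, have not been optimized. The exact constant is established only in the limit of small gaps. The bounds for general classes still differ by the square root of a logarithm.
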